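# One Spare Slot: Bounded Reservoirs for Arbitrary Time-Varying Inclusion Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample used to retrain a model on a data stream should follow prescribed, decaying inclusion probabilities and should never overflow. Existing reservoir schemes achieve both goals only for special patterns of decay, such as exponential decay. We allow each item's probability to drop at any moment and by any amount, without warning, as long as the probabilities sum to at most $n$. Our scheme, Ledger-Based Reservoir Sampling (L-RS), realizes these probabilities exactly. If none exceeds $1-\eta$, it never stores more than $n+O(\eta^{-1}\log\eta^{-1})$ items. The overhead is independent of $n$, of the length of the stream, and of the pattern of decay, whereas the standard general method needs on the order of $\sqrt{n\log n}$ spare slots. If no probability exceeds $10^{-4}$, the optimal footprint is exactly $n+1$. We also show that the dependence on $\eta$ is optimal up to a logarithmic factor. The scheme represents the sample as the difference of two coupled discrete Gaussian systems, each of which stays exactly in equilibrium. As applications, we obtain exact temporally-biased sampling with constant overhead for every decay function, and an exact online rounding of fractional assignments with departures.

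## 1 Introduction

A model that serves an evolving stream can be kept current by retraining it on a sample. The user wants each item to be present with a prescribed probability, and wants the sample to fit in its allotted space. These requirements conflict because the probabilities change over time, whereas a discarded item is gone for good.

Hentschel, Haas, and Tian [12] study this conflict when the probability of an item of age $\alpha$ is proportional to a decay function $f(\alpha)$. For exponential $f$, their R-TBS algorithm is exact and stores at most one item beyond the expected sample size. For other decay functions, the exact version keeps a "partial item" for every batch ever seen. They restore a bound by perturbing the probabilities of old items, at a storage cost that grows as the perturbation shrinks. We show that constant overhead requires no structure in the decay at all, provided that the sampling rate is bounded away from 1.

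**Schedules:** We let each item arrive with its own probability, which may later be lowered in any way. This covers general decay functions, item-specific decay rates, declining priorities, and deletion requests. The only budget constraint is that the expected sample size never exceeds $n$. We ask how many slots are needed to follow every such *schedule* exactly, with no possibility of overflow.

**Prior work:** No spare slots are needed if the probabilities never change [7, 19], or if they are controlled by a single moving threshold or scale factor [4, 6, 13]. For general patterns of departure, lossless online rounding is impossible [20]. The standard remedy is to sample independently and refuse arrivals when the reservoir is full, which uses a safety margin of order $\sqrt{n\log n}$ [9, 11].

A square-root margin looks unavoidable. If a random half of the items is deleted, then the size of the remaining sample fluctuates by about $\sqrt n$, however that sample was drawn. Later arrivals can compensate for the fluctuation. They then become correlated with one another, however, and they may be the next items to be deleted.

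**L-RS:** Our main result is that this compensation can be sustained forever. If all probabilities are at most $1-\eta$, then L-RS is exact and stores at most
$$
n+O\bigl(\eta^{-1}\log\eta^{-1}\bigr)
$$
items (Theorem 4). Sums over its sample obey the usual variance bound for independent sampling, up to a factor $O(\log\eta^{-1})$. If all probabilities are at most $10^{-4}$, a variant stores at most $n+1$ items (Theorem 5).

**Optimality:** For $n\ge2$, one spare slot is necessary however small the probabilities are. With probabilities up to $1-\eta$, every scheme needs $\Omega(\min\{1/\eta,\sqrt n\})$ spare slots (Theorem 6). This is tight up to a logarithmic factor for every $\eta\in[0,1/2]$.

**Organization:** Section 2 defines the model and recalls two elementary schemes. Section 3 develops L-RS, Section 4 gives lower bounds, and Section 5 gives applications. We discuss related work in Section 6 and conclude in Section 7. The longer proofs are in Appendix A.

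## 2 Background

At each step $t=1,2,\ldots$, either a new item $x$ arrives with a probability $p_t(x)>0$, or the probability of one earlier item is lowered, possibly to 0. All other probabilities stay unchanged. Simultaneous changes are handled by processing the reductions first. For $n\ge1$ and $q\in(0,1]$, we call the sequence an *$(n,q)$-schedule* if, at all times,
$$
C_t=\sum_x p_t(x)\le n\qquad\text{and}\qquad \max_x p_t(x)\le q .
$$
The schedule is revealed one step at a time. It is arbitrary, except that it does not depend on the sampler's random choices.

A sampling scheme stores a set $R_t$, which consists of items from $R_{t-1}$ and possibly the item arriving at step $t$. It outputs a sample $S_t\subseteq R_t$ such that
$$
\Pr[x\in S_t]=p_t(x)\qquad\text{for all }x\text{ and }t. \tag{1}
$$
The scheme has *footprint* $M$ if $|R_t|\le M$ for all $t$ with probability 1. Let $M^*(n,q)$ be the smallest footprint of a scheme that handles every $(n,q)$-schedule.

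The footprint counts stored data items. We account for identifiers and counters separately, in Remark 1. We assume exact arithmetic and exact sampling from explicitly given distributions.

**Independent sampling:** Give each item a uniform random number $U_x$ and keep the item while $U_x\le p_t(x)$. This satisfies (1), but does not bound the sample size.

**Sampling with replacement:** Keep $n$ independent slots. When a probability drops from $p$ to $p'$, each slot holding that item releases it with probability $1-p'/p$. An empty slot takes an arrival of probability $p$ with probability $p/(n-C_{t-1})$. Each slot then holds $x$ with probability $p_t(x)/n$. The size is bounded, but an item may occupy several slots, so that (1) fails.

L-RS begins with a fine-grained form of the second scheme and then removes the multiplicities, one binary digit at a time.

## 3 Ledger-Based Reservoir Sampling

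### 3.1 Ledgers

A *ledger* divides a fixed integer total among several accounts. There is one account for each item and one called the *pool*. Balances are integers and may be negative. Each account $i$ has a nonnegative weight sequence $A_i$ on $\mathbb Z$. The ledger is *in equilibrium* if each vector of balances $(z_i)$ with the correct total has probability proportional to $\prod_i A_i(z_i)$.

For weight sequences $A,B$ and an integer $h$, define the *split law*
$$
\nu_h(y)=\frac{A(y)B(h-y)}{(A*B)(h)},
$$
where $*$ denotes convolution. Let $\mathrm{Split}(A,B,h,u)$ be the $u$-quantile of $\nu_h$.

**Lemma 1.** *Each of the following operations preserves equilibrium.*

1. *Merge two accounts with weights $A$ and $B$ into one account with weight $A*B$.*
2. *Split an account with weight $A*B$ and balance $h$ into accounts with weights $A,B$ and balances $y,h-y$. Here $y=\mathrm{Split}(A,B,h,U)$ for a fresh uniform random number $U$.*

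*Proof.* For the first operation, sum $A(y)B(h-y)$ over $y$. For the second, use $(A*B)(h)\,\nu_h(y)=A(y)B(h-y)$. ∎

We will run two ledgers with the same random numbers, so we need to compare splits of different balances. For a positive sequence $A$, write $\omega_A(y)=A(y+1)/A(y)$. The sequence is *log-concave* if $\omega_A$ is nonincreasing. Convolutions of summable log-concave sequences are log-concave [14]. Part (i) of the next lemma is Efron's monotonicity property [8].

**Lemma 2.** *Let $A$ and $B$ be positive, summable, and log-concave. Fix $u\in(0,1)$ and put $y(h)=\mathrm{Split}(A,B,h,u)$.*

*(i) Both $y(h)$ and $h-y(h)$ are nondecreasing in $h$.*

*(ii) Suppose that, for some $\theta>0$ and integer $L\ge1$,*
$$
e^{-\theta}\le\omega_B(y)\le e^{\theta}\quad\text{and}\quad \omega_A(y)\ge e^{2\theta}\omega_A(y+L)\qquad\text{for all }y.
$$
*Then $|y(h)-y(h')|\le L$ for all $h,h'$. Moreover, every $\nu_h$ lies stochastically between the laws proportional to $A(y)e^{-\theta y}$ and $A(y)e^{\theta y}$.*

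### 3.2 The Halving Stage

An *$(N,L)$-count schedule* is the integer analogue of a schedule. Each item has a count in $\{0,\ldots,L\}$ that is nonincreasing after its arrival, and the counts always sum to at most $N$.

A halving stage receives an $(N,2L)$-count schedule $k_t(x)$ and produces counts $Y_t(x)\le L$. It has a parameter $\varepsilon\in(0,1/2]$, and we assume $N\ge2$. Set
$$
\sigma^2=1+\tfrac18\ln(L/\varepsilon),\qquad \theta=\frac{1-\varepsilon/100}{4\sigma^2},\qquad g(y)=e^{-y^2/(2\sigma^2)},\qquad r(y)=e^{-\theta|y|}.
$$
Let $g_k$ be the $k$-fold convolution of $g$, with $g_0$ the point mass at 0, and let $\psi_d=r*g_d$.

An item with count $k$ has weight $g_k$. The pool has weight $\psi_d$, where $d=N-\sum_xk_t(x)$. One can picture $N$ *units* of weight $g$ and a single *reserve* of weight $r$. An item holds $k$ units, and the pool holds the idle units and the reserve.

Let $\mu(s)$ be the mean of $\mathrm{Split}(g,\psi_{N-1},s,U)$. This is the mean balance of one unit when the total is $s$. Define
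$$
T=\min\{s\in\mathbb Z:\mu(s)\ge(1-\varepsilon)/4\},\qquad \beta=2\mu(T).
$$
Algorithm 1 keeps two ledgers, with totals $T$ and $-T$, and outputs their difference.

**Algorithm 1: Halve$(N,L,\varepsilon)$**

```
Initialize: h⁺ ← T;  h⁻ ← −T;  d ← N
when x arrives with count k ≥ 1:
    d ← d − k;  U ← Uniform()
    for each sign ±:                        // same U for both signs
        z±(x) ← Split(g_k, ψ_d, h±, U);  h± ← h± − z±(x)
when the count of x drops from k to k′:
    d ← d + k − k′;  U ← Uniform()
    for each sign ±:
        y ← Split(g_k′, g_(k−k′), z±(x), U)
        h± ← h± + z±(x) − y;  z±(x) ← y
output Y(x) = z⁺(x) − z⁻(x)                 // 0 for items of count 0
```

**Theorem 3.** *The integer $T$ exists and is positive. For every fixed $(N,2L)$-count schedule:*

*(i) the output is always a $(2T,L)$-count schedule;*

*(ii) $\mathrm E[Y_t(x)]=\beta k_t(x)$, where $(1-\varepsilon)/2\le\beta\le1/2$;*

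*(iii) $2T\le(1-\varepsilon)N/2+35\sigma^2/\varepsilon$;*

*(iv) given any history, the expected output for an arrival of count $k$ is at most $k/2$; and*

*(v) $\operatorname{Var}\bigl[\sum_xv(x)Y_t(x)\bigr]\le O(\sigma^2)\sum_xv(x)^2k_t(x)$ for every real function $v$.*

The ideas behind the theorem are as follows. The two ledgers stay ordered, and their totals differ by $2T$, so the output cannot overflow. The reserve ensures that even an enormous pool balance tilts the law of a new account by at most $\theta$. Tilting a Gaussian translates it, so the two new balances differ by a bounded amount with probability 1. Finally, the joint law of the two ledgers may depend on the history in a complicated way, but the mean of their difference depends only on the two individual laws. These are known exactly.

### 3.3 The Algorithm

Fix $n\ge1$ and $\eta\in(0,1/2]$. Let $L=2^J$ be the smallest power of 2 that is at least $32\eta^{-2}\ln(18n/\eta)$. Set
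$$
\varepsilon_j=\frac\eta6\Bigl(\frac23\Bigr)^j,\qquad u_j=2^{-j}\prod_{i<j}(1-\varepsilon_i),\qquad b=\frac{1+\eta/4}{u_J},\qquad \delta=\frac{\eta}{16n}.
$$

**The token stage:** The first stage turns probabilities into counts. Let $Q_N$ be a Poisson variable with mean $bn$, conditioned to be at most $N$, and put $e(N)=\mathrm E[Q_N]$. Let $N_J$ be the least integer with $e(N_J)\ge(1+\delta)n/u_J$. It exists because $e(N)\uparrow bn$.

This stage keeps one ledger, with total $N_J$ and nonnegative balances, which we view as numbers of *tokens*. An item of probability $p$ has weight $\pi_p$, and the pool has weight $\phi_{n-C_t}$, where
$$
\pi_p(y)=\frac{(bp)^y}{y!},\qquad \phi_d(h)=\sum_{y=0}^h\pi_d(y)\qquad(y,h\ge0).
$$
We have $\pi_p*\pi_{p'}=\pi_{p+p'}$ and $\pi_p*\phi_d=\phi_{d+p}$, so Lemma 1 applies. In equilibrium, the item balances are distributed as if each of $Q_{N_J}$ tokens independently went to $x$ with probability $p_t(x)/n$.

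When an item arrives, we mark up to $L$ of its tokens. Its count $Y_{J,t}(x)$ is the number of marked tokens that it still holds. The expected initial count of an item of probability $p$ is therefore
$$
\gamma(p)=\mathrm E\bigl[\min\{L,\ \mathrm{Binomial}(Q_{N_J},p/n)\}\bigr].
$$

**The remaining stages:** For $j=J-1,\ldots,0$, we feed the counts $Y_{j+1}$ to an independent copy of Halve$(N_{j+1},2^j,\varepsilon_j)$. We call its output $Y_j$, its total $N_j=2T$, and its constants $\beta_j$ and $\sigma_j$. The final counts $Y_0$ are 0 or 1. One coin flip per item then calibrates the probabilities. Put $\bar\beta=\prod_{j<J}\beta_j$.

**Algorithm 2: Ledger-Based Reservoir Sampling (L-RS)**

```
Initialize: h ← N_J;  C ← 0;  S ← ∅
when x arrives with probability p:
    C ← C + p
    z ← Split(π_p, φ_(n−C), h, Uniform());  h ← h − z
    give x these z tokens and mark min(z, L) of them
    pass the number of marked tokens through stages J−1, …, 0
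    if Y_0(x) = 1 and Uniform() ≤ p / (β̄ γ(p)):  S ← S ∪ {x}
when the probability of x drops from p to p′:
    C ← C − (p − p′)
    return each token of x to the pool independently with prob. 1 − p′/p
    pass the new number of marked tokens through stages J−1, …, 0
    if Y_0(x) = 0:  S ← S \ {x}
```

### 3.4 Algorithm Properties

Define
$$
K(\eta)=\frac{105}{\eta}\Bigl(14+\ln\frac1\eta\Bigr).
$$

**Theorem 4.** *On every $(n,1-\eta)$-schedule, L-RS stores only the items of $S_t$, and:*

*(i) $\Pr[x\in S_t]=p_t(x)$ for all $x$ and $t$;*

*(ii) $|S_t|\le n+K(\eta)$ for all $t$, with probability 1;*

*(iii) given any history, an arrival of probability $p$ is accepted with probability at most $p/(1-\eta)$; and*

*(iv) $\operatorname{Var}\bigl[\sum_{x\in S_t}v(x)\bigr]\le O(\log\eta^{-1})\sum_xv(x)^2p_t(x)$ for every real function $v$.*

Assertions (i) and (ii) also control underflow: whenever $C_t=n$, they give $\mathrm E\bigl||S_t|-n\bigr|\le2K(\eta)$. If no spare slots are available and $n\ge K(\eta)+1$, we can instead multiply all probabilities by $1-K(\eta)/n$. This preserves their ratios exactly. Assertion (iv) shows that the size bound costs little statistical accuracy. For example, $v$ may be the loss of a fixed model.

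For small sampling rates, one further step reduces the overhead to a single slot.

**Theorem 5.** *For every integer $n\ge1$, we have $M^*(n,10^{-4})\le n+1$.*

*Proof.* Multiply all probabilities by 5000, which gives a $(5000n,1/2)$-schedule. Run L-RS on it, using item identifiers only. Since $K(1/2)<5000$, its sample always has fewer than $5000(n+1)$ members.

Divide this sample into 5000 groups by placing each accepted identifier in a currently smallest group. That group has at most $n$ members beforehand, and removals only shrink groups. Hence no group ever has more than $n+1$ members.

At the outset, choose one group uniformly at random, independently of everything else, and store the items of that group only. Item $x$ is then stored with probability $5000p_t(x)/5000=p_t(x)$. ∎

*Remark 1.* Besides the sample, L-RS tracks the identifiers of the items that hold tokens. There are at most $N_J=O(n\eta^{-2}\log(n/\eta))$ of these, each with $O(J)$ numbers. Of the other past items, it needs to know only their contribution to $C_t$. The number of records is thus independent of the length of the stream. The footprint bound matters most when items are large or when slots are a physical resource. We have not optimized the constants.

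## 4 Lower Bounds

The following bounds hold for all schemes, including those that store more items than they output and use unlimited bookkeeping.

**Theorem 6.** *Let $n\ge2$ be an integer.*

*(i) $M^*(n,q)\ge n+1$ for every $q>0$.*

*(ii) $M^*(n,1-\eta)\ge n+\frac1{700}\min\{1/\eta,\sqrt n\}$ for every $\eta\in[0,1/2]$.*

When probabilities can be very close to 1, a variant of independent sampling is nearly optimal.

**Theorem 7.** *For integers $n\ge2$, we have $M^*(n,1)\le n+O(\sqrt{n\log n})$.*

Write $\kappa=\min\{1/\eta,\sqrt n\}$. For every integer $n\ge2$, Theorems 4–7 give
$$
M^*(n,q)=n+1\qquad\text{for }0<q\le10^{-4},
$$
$$
\Omega(\kappa)\le M^*(n,1-\eta)-n\le O(\kappa\log\kappa)\qquad\text{for }0\le\eta\le\tfrac12 .
$$

*Remark 2.* Theorem 7 relies on storing items that are not output. If we require $R_t=S_t$ and allow $q=1$, then at least $2n-1$ slots are needed. To see this, present $n^2$ items of probability $1/n$. Some fixed set of $n$ of them is contained in the sample with positive probability. Delete all the others and present $n-1$ items of probability 1. The $n$ survivors cannot be evicted, because their probabilities have not changed.

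## 5 Applications

**Temporally-biased sampling:** In the setting of [12], batches $\mathcal B_i$ arrive at times $t_i$. The age of batch $i$ at time $t_k$ is $\alpha_{i,k}=t_k-t_i$, and the total weight is $W_k=\sum_{i\le k}|\mathcal B_i|f(\alpha_{i,k})$. The exact version of R-TBS, run with maximum sample weight $n$, computes rates $\rho_k\le1$ online. These rates satisfy $\rho_kW_k\le n$ and make $\rho_kf(\alpha_{i,k})$ nonincreasing in $k$.

**Corollary 8.** *Let $f\ge0$ be nonincreasing with $f(0)=1$, and let $\rho_k$ be any online rates with these two properties. For arbitrary batch sizes and arrival times, one can maintain a sample with*
$$
\Pr[x\in S_k]=\min(q,\rho_k)\,f(\alpha_{i,k})\qquad(x\in\mathcal B_i).
$$
*The footprint is at most $n+K(\eta)$ if $q=1-\eta$. It is at most $n+1$ if $q\le10^{-4}$ and $n$ is an integer.*

*Proof.* Each probability is the minimum of two nonincreasing sequences, so these probabilities form an $(n,q)$-schedule. Apply Theorem 4 or Theorem 5. ∎

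The relative inclusion probabilities are exact at all ages, and the expected size equals that of exact R-TBS whenever $\rho_k\le q$. The corollary needs neither summability of $f$ nor a bound on batch sizes. Computing $W_k$ exactly for a general $f$ uses the past batch sizes and timestamps, but no past items.

**Several reservoirs:** Suppose that each item may be sent to at most one of several workers. Worker $w$ has its own schedule $p_t^w$, whose total is at most $n_w$, with $n_w\ge1$.

**Corollary 9.** *Suppose that $\sum_wp^w_t(x)\le1-\eta$ whenever an item $x$ arrives. Then one can maintain disjoint samples $S_t^w$, without ever moving an item between workers, such that $\Pr[x\in S_t^w]=p_t^w(x)$ and $|S_t^w|\le n_w+K(\eta)$ always.*

*Proof.* Run L-RS at each worker. By Theorem 4(iii), the conditional acceptance probabilities of an arriving item sum to at most 1. Use these probabilities to choose at most one accepting worker. Each worker then draws its internal transition conditionally on its own outcome. Each worker's process keeps its original law, so Theorem 4 applies to it. ∎

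In the language of online algorithms, this rounds a fractional assignment with arbitrary departures. It preserves every marginal, and each capacity is exceeded by at most a constant that depends only on $\eta$.

## 6 Related Work

**Bounded samples:** The closest work is R-TBS [12]. Chao's method [4], VarOpt [6], and exact PPS sampling [13] treat fixed weights under a moving threshold or scale factor. Random pairing [10] maintains a bounded uniform sample under deletions. It introduced the use of later insertions to compensate for earlier deletions, which is also the role of our pool. Cohen et al. [5] allow general changes of weight, but may bring unsampled items into the sample. If target probabilities can increase and items cannot be recovered, as with fixed-size samples from time-based windows, then extra storage is unavoidable [3]. That situation lies outside our model.

**Online rounding:** Pivotal sampling [7] and its online form [19] handle schedules without reductions. Alaei [1] obtains a $1-O(1/\sqrt n)$ guarantee for a related admission problem without departures. Feng, Niazadeh, and Saberi [9] obtain $1-O(\sqrt{\log n/n})$ for reusable resources. Nekouyan et al. [20] give lossless rounding for rentals of equal duration and rule it out for unequal durations. For two-choice allocation with deletions, Bansal and Kuszmaul [2] obtain logarithmic additive overhead with high probability, by coupling to a process whose law is known. We know of no earlier overhead bound for general schedules that is independent of $n$.

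**Techniques:** Differences between ordered conservative systems are the "second-class particles" of interacting particle systems [15]. Liu, Sah, and Sawhney [16] control an online discrepancy walk by writing it as a difference of two exactly Gaussian vectors, and that idea suggested our use of two ledgers. Digit-by-digit rounding is standard in discrepancy theory [17]. Our discrete Gaussian estimates use Poisson summation, as in [18].

## 7 Conclusion

Exact inclusion probabilities and a hard size bound are compatible under arbitrary decay. The cost is a constant number of slots when the sampling rate is bounded away from 1, and exactly one slot when the rate is small.

Several questions remain. We do not know whether the factor $\log\eta^{-1}$ is necessary, or the largest rate for which one spare slot suffices. It would also be useful to reduce the bookkeeping, to allow items of different sizes, and to handle priorities computed by a model that was itself trained on the sample.

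## Appendix A: Proofs

We use the following Chernoff bound. If $X$ is Poisson or a sum of independent indicators, and $\mathrm E[X]\le m\le M$, then
$$
\Pr[X\ge M]\le \exp\bigl(-(M-m)^2/(2M)\bigr). \tag{2}
$$

**Proof of Lemma 2.** Suppose that two positive laws on $\mathbb Z$ satisfy $\omega_\nu\le\omega_{\nu'}$ everywhere. Then $\nu'/\nu$ is nondecreasing, so every quantile of $\nu$ is at most the corresponding quantile of $\nu'$. For split laws,
$$
\omega_{\nu_h}(y)=\omega_A(y)/\omega_B(h-y-1).
$$
Log-concavity gives $\omega_{\nu_{h+1}}(y+1)\le\omega_{\nu_h}(y)\le\omega_{\nu_{h+1}}(y)$. Hence $y(h+1)-1\le y(h)\le y(h+1)$, which proves (i).

Under the assumptions of (ii), we have $e^{-\theta}\omega_A\le\omega_{\nu_h}\le e^\theta\omega_A$, which gives the stochastic bounds. Also,
$$
\omega_{\nu_h}(y+L)\le e^\theta\omega_A(y+L)\le e^{-\theta}\omega_A(y)\le\omega_{\nu_{h'}}(y),
$$
so $y(h)-L\le y(h')$ for all $h,h'$. ∎

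**Proof of Theorem 3.**

*Gaussian estimates.* Put $\tau=e^{-\pi^2\sigma^2}$. Since $L/\varepsilon=e^{8(\sigma^2-1)}$ and $\sigma^2\ge1$,
$$
L\sigma^2\tau/\varepsilon=e^{-8}\sigma^2e^{-(\pi^2-8)\sigma^2}\le e^{-\pi^2}<10^{-4}. \tag{3}
$$
Poisson summation gives
$$
\sum_{w\in\mathbb Z}e^{-(w-c)^2/(2s^2)}=\sqrt{2\pi}\,s\,\Theta_s(c),\qquad \Theta_s(c)=1+2\sum_{l\ge1}e^{-2\pi^2s^2l^2}\cos(2\pi lc). \tag{4}
$$
For $s^2\ge\sigma^2/2$, it follows that $|\ln\Theta_s(c)|\le3\tau$. For $k\ge2$ and $s^2=\sigma^2(k-1)/k$, we have
$$
\frac{(y-w)^2}{(k-1)\sigma^2}+\frac{w^2}{\sigma^2}=\frac{y^2}{k\sigma^2}+\frac{(w-y/k)^2}{s^2}.
$$
Induction on $k$ therefore gives constants $c_k>0$ such that
$$
g_k(y)=c_k\exp\Bigl(-\frac{y^2}{2k\sigma^2}+E_k(y)\Bigr),\qquad |E_k(y)|\le3(k-1)\tau .
$$
For $1\le k\le2L$ and every $y$, this and (3) yield
$$
\ln\frac{\omega_{g_k}(y)}{\omega_{g_k}(y+L)}\ge\frac{L}{k\sigma^2}-24L\tau\ge\frac1{2\sigma^2}-\frac{\varepsilon}{200\sigma^2}=2\theta .
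$$
The inequalities $e^{-\theta}r(y)\le r(y+1)\le e^\theta r(y)$ survive convolution, so they hold for every $\psi_d$. Thus both parts of Lemma 2 apply to $A=g_k$ and $B=\psi_d$.

Let $m(\lambda)$ be the mean of the law proportional to $g(y)e^{\lambda y}$. Take the logarithmic derivative of (4) in $c$, with $s=\sigma$ and $c=\lambda\sigma^2$. This gives
$$
|m(\lambda)-\lambda\sigma^2|=\sigma^2\bigl|\Theta_\sigma'(c)/\Theta_\sigma(c)\bigr|\le13\sigma^2\tau^2\le10^{-6}\varepsilon. \tag{5}
$$
In particular, $m(\theta)\le1/4$. By Lemma 2, $\mu$ is nondecreasing and $\mu\le m(\theta)\le1/4$. By symmetry, $\mu(-s)=-\mu(s)$.

*Existence of $T$, and assertion (iii).* Put $\lambda=(1-\varepsilon/2)/(4\sigma^2)$, so that $\theta-\lambda=0.49\varepsilon/(4\sigma^2)$. Let $\xi_1,\ldots,\xi_N,V$ be independent. Give each $\xi_i$ the law proportional to $g(y)e^{\lambda y}$, and give $V$ the law proportional to $r(y)e^{\lambda y}$. Let $\Sigma$ be their sum.

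Conditionally on $\Sigma=s$, the exponential factors are constant, so these variables form a ledger in equilibrium with total $s$. By (5),
$$
\mathrm E[\mu(\Sigma)]=m(\lambda)\ge\tfrac14-\tfrac\varepsilon8-10^{-6}\varepsilon>\tfrac{1-\varepsilon}4 .
$$
Together with $\mu(s)\le0$ for $s\le0$, this shows that $T$ exists and is positive. Moreover,
$$
\mathrm E[\mu(\Sigma)]\le\tfrac{1-\varepsilon}4+\tfrac\varepsilon4\Pr[\Sigma\ge T],
$$
so $\Pr[\Sigma\ge T]\ge0.49$.

Apply Lemma 2(i) to $r$ and $g_N$. It shows that $\mathrm E[V_+\mid\Sigma=s]$ is nondecreasing in $s$, where $V_+=\max(V,0)$. Conditionally on $V\ge0$, the variable $V$ is geometric, so $\mathrm E[V_+]\le1/(e^{\theta-\lambda}-1)\le1/(\theta-\lambda)$. Hence
$$
\mathrm E[V\mid\Sigma=T-1]\le\frac{\mathrm E[V_+]}{0.49}\le\frac{4\sigma^2}{0.49^2\varepsilon}\le\frac{17\sigma^2}\varepsilon .
$$
By the minimality of $T$,
$$
T-1=N\mu(T-1)+\mathrm E[V\mid\Sigma=T-1]\le\frac{(1-\varepsilon)N}4+\frac{17\sigma^2}\varepsilon .
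$$
Assertion (iii) follows because $2\le\sigma^2/\varepsilon$.

*Assertion (i).* We show by induction that every balance in the upper ledger is at least the corresponding balance in the lower ledger. This holds initially, and merges preserve it. By Lemma 2(i), a split with a common $U$ divides a nonnegative difference into two nonnegative parts. When $k'=0$, the whole difference simply returns to the pool.

It follows that each $Y_t(x)$ is a nonnegative integer and is nonincreasing after arrival. Also, $\sum_xY_t(x)=2T-(h^+-h^-)\le2T$. Lemma 2(ii) gives $Y_t(x)\le L$ on arrival.

*Assertions (ii) and (iv).* Each ledger, viewed alone, stays in equilibrium by Lemma 1. Thus $z^\pm(x)$ is distributed as the sum of $k_t(x)$ unit balances in a ledger with total $\pm T$. Its mean is $\pm k_t(x)\mu(T)$, which proves (ii).

By Lemma 2(ii), given any history, both balances of an arrival of count $k$ have means in $[-km(\theta),km(\theta)]$. Their difference has mean at most $k/2$, which proves (iv).

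*Assertion (v).* Consider $\xi_1,\ldots,\xi_N$ conditioned on $\Sigma=\pm T$. They are exchangeable. By Lemma 2(i), $\mathrm E[\xi_2\mid\xi_1=y]$ is nonincreasing in $y$, so $c=\operatorname{Cov}(\xi_1,\xi_2)\le0$.

Given $\xi_1+\xi_2=s$, the law of $\xi_1$ is proportional to $e^{-(y-s/2)^2/\sigma^2}$. Since $\sigma\ge1$, this gives $\operatorname{Var}[\xi_1]-c=\tfrac12\mathrm E[(\xi_1-\xi_2)^2]=O(\sigma^2)$. For either ledger,
$$
\operatorname{Var}\Bigl[\sum_xv(x)z^\pm(x)\Bigr]=(\operatorname{Var}[\xi_1]-c)\sum_xv(x)^2k_t(x)+c\Bigl(\sum_xv(x)k_t(x)\Bigr)^2 .
$$
Drop the last term and use $\operatorname{Var}[X-X']\le2\operatorname{Var}[X]+2\operatorname{Var}[X']$. ∎

**Proof of Theorem 4.** Since $\sum_j\varepsilon_j\le\eta/2$, we have $(1-\eta/2)2^{-j}\le u_j\le2^{-j}$. Consequently,
$$
b(1-\eta)\le(1+\eta/4)(1-\eta/2)L\le(1-\eta/4)L. \tag{6}
$$

*The token stage.* Splitting $\pi_p$ into $\pi_{p'}$ and $\pi_{p-p'}$ is binomial thinning, so Algorithm 2 keeps the token ledger in equilibrium. The marked counts form an $(N_J,L)$-count schedule.

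We first bound $N_J$. Put $N=N_J-1$ and $s=\Pr[Q_N=N]$. Direct summation gives $e(N)=bn(1-s)$. Since $e(N)<(1+\delta)n/u_J$,
$$
s>1-\frac{1+\delta}{1+\eta/4}\ge\frac\eta6 .
$$
The law of $N-Q_N$ is log-concave, so its hazard rate is nondecreasing. The hazard rate at 0 is $s$, and hence $\mathrm E[N-Q_N]\le1/s-1$. Therefore $N_J\le(1+\delta)n/u_J+6/\eta$. Since $u_J\le1/L\le\eta^2/32$,
$$
u_JN_J\le n+\eta/16+6u_J/\eta\le n+1. \tag{7}
$$

Next, let $z$ be the number of tokens given to an arrival of probability $p$. The sequence $\phi_d$ is nondecreasing. Given any history, $z$ is therefore stochastically at most a Poisson variable $P$ with mean $bp$. By (2), (6), and the choice of $L$,
$$
\mathrm E[(z-L)_+]\le\mathrm E[P;\,P>L]=bp\Pr[P\ge L]\le bp\,e^{-\eta^2L/32}\le\delta p/u_J. \tag{8}
$$
Equilibrium gives $\mathrm E[z]=e(N_J)p/n\ge(1+\delta)p/u_J$. Hence $\gamma(p)\ge p/u_J$.

*Assertion (i).* The input of each halving stage is independent of that stage's random numbers. We may therefore condition on the input and apply Theorem 3. If $x$ arrived with probability $p$, each of its marked tokens survives until step $t$ with probability $p_t(x)/p$. Thus
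$$
\mathrm E[Y_{0,t}(x)]=\bar\beta\,\gamma(p)\,p_t(x)/p .
$$
Since $\bar\beta\ge u_J$, the coin probability $p/(\bar\beta\gamma(p))$ is at most 1. Multiplying by it gives (1). The count $Y_{0,t}(x)$ never increases, so a discarded item is never needed again.

*Assertion (ii).* We have $u_{j+1}=u_j(1-\varepsilon_j)/2$. Theorem 3(iii) therefore gives
$$
u_jN_j\le u_{j+1}N_{j+1}+35\cdot2^{-j}\sigma_j^2/\varepsilon_j .
$$
Here $2^{-j}/\varepsilon_j=(6/\eta)(3/4)^j$ and $\sigma_j^2=1+\frac18\bigl(\ln(6/\eta)+j\ln3\bigr)$. Sum over $j$, using (7), $\sum_j(3/4)^j=4$, and $\sum_jj(3/4)^j=12$. We obtain
$$
|S_t|\le N_0\le n+1+\frac{105}\eta\Bigl(8+\ln\frac{162}\eta\Bigr)\le n+K(\eta).
$$

*Assertion (iii).* Given any history, an arrival receives at most $bp$ tokens in expectation. By Theorem 3(iv), each stage at least halves the conditional expected count. The acceptance probability is thus at most $bp/L$, which is at most $p/(1-\eta)$ by (6).

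*Assertion (iv).* Fix $t$. Put $\Phi=\sum_xv(x)^2p_t(x)$ and $\Gamma_j=\operatorname{Var}[\sum_xv(x)Y_{j,t}(x)]$. Let $z(x)$ be the current number of tokens of $x$, and write $Q=Q_{N_J}$.

Since $\mathrm E[Q(Q-1)]=e(N_J)e(N_J-1)\le e(N_J)^2$, we have $\operatorname{Var}[Q]\le\mathrm E[Q]\le bn$. Conditioning on $Q$ in the equilibrium description gives $\operatorname{Var}[\sum_xv(x)z(x)]\le b\Phi$.

Let $D(x)=z(x)-Y_{J,t}(x)$ be the number of unmarked tokens. By (8) and thinning, $\mathrm E[D(x)]\le\delta p_t(x)/u_J$. Since $\sum_xD(x)\le N_J$, the Cauchy–Schwarz inequality and (7) give
$$
\mathrm E\Bigl[\Bigl(\sum_xv(x)D(x)\Bigr)^2\Bigr]\le N_J\delta\Phi/u_J=O(L^2)\Phi .
$$
Hence $\Gamma_J=O(4^J)\Phi$.

We have $\mathrm E[Y_{j,t}(x)]\le2^{j-J}bp_t(x)\le2^{j+1}p_t(x)$. The law of total variance and Theorem 3(ii) and (v) now give
$$
\Gamma_j\le\Gamma_{j+1}/4+O(2^j\sigma_j^2)\Phi .
$$
Thus $\Gamma_0=O\bigl(1+\sum_j2^{-j}\sigma_j^2\bigr)\Phi=O(\log\eta^{-1})\Phi$.

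Finally, the calibration coins are independent and have deterministic success probabilities $c(x)\le1$. Apply the last bound to the function $c(x)v(x)$. The coins add at most $\Phi$ to the variance. ∎

**Proof of Theorem 6.** Consider a scheme with integer footprint $M=n+K$. Clearly $K\ge0$. Fix an integer $m\ge1$ and a number $s\in(0,n)$ with $s/m\le q$. For large $N$, use the following schedule.

1. Present $N$ items, each of probability $n/N$.
2. Lower to 0 the probabilities of a set $D$ of $\lceil sN/n\rceil$ of these items.
3. Present $m$ new items, each of probability $s/m$.

This is an $(n,q)$-schedule for every $D$. We may therefore choose $D$ uniformly at random and average. Put $\zeta=|D|/N$.

Extend the set stored after phase 1 to a set $A$ of exactly $M$ of the first $N$ items. Since the scheme is online, $A$ is independent of $D$. Let $G\subseteq A\setminus D$ be the set of undeleted old items stored at the end. By (1), $\mathrm E|G|\ge(1-\zeta)n$, so
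$$
\mathrm E\bigl[|A\setminus D|-|G|\bigr]\le(1-\zeta)K .
$$
The number of new items stored has mean at least $s$. It is at most
$$
\min\{m,\,M-|G|\}\le\min\{m,\,|A\cap D|\}+\bigl(|A\setminus D|-|G|\bigr).
$$
As $N\to\infty$, we have $\zeta\to s/n$, and $|A\cap D|$ converges in law to $\mathrm{Binomial}(n+K,s/n)$. The limit is the sum of $B\sim\mathrm{Binomial}(n,s/n)$ and a nonnegative variable with mean $Ks/n$. Hence $s\le\mathrm E[\min(m,B)]+K$. Since $\mathrm E[B]=s$, this says that
$$
K\ge\mathrm E[(B-m)_+]. \tag{9}
$$

Take $m=1$ and $s=q$. The right side of (9) is positive for $n\ge2$, which proves (i).

For (ii), take $1\le m\le n/2$ and $s=(1-\eta)m$. The variance $w$ of $B$ is at least $m/4$, and its fourth central moment is at most $3w^2+w\le7w^2$. Hölder's inequality gives $\mathrm E|B-s|\ge\sqrt{w/7}$. By (9),
$$
K\ge\tfrac12\mathrm E|B-s|-\eta m\ge\sqrt m/11-\eta m .
$$
If $\eta\le1/22$, choose $m=\min\{\lfloor n/2\rfloor,\lfloor(22\eta)^{-2}\rfloor\}$. Then $K\ge\sqrt m/22\ge\min\{1/\eta,\sqrt n\}/700$. If $\eta>1/22$, the claim follows from (i). ∎

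**Proof of Theorem 7.** Put $\hat p_t(x)=\min\{1,(1+1/n)p_t(x)\}$, so that $\sum_x\hat p_t(x)\le n+1$. Call an item *firm* while $\hat p_t(x)=1$, and *loose* from the first step at which $\hat p_t(x)<1$. Order the loose items by the time at which they became loose. Give each item an independent uniform number $U_x$, and call it a *candidate* while $U_x\le\hat p_t(x)$.

For a loose item $x$, let $F_t(x)$ be the number of firm items plus the number of loose candidates that precede $x$. Store all firm items. Store a loose item $x$ until it ceases to be a candidate or until $F_t(x)\ge M$, whichever comes first. If $M\ge n+1$, then at most $M$ items are stored, as one sees by considering the last stored loose item.

Fix $x$. Once $x$ is loose, the number of preceding candidates can only decrease. The number of firm items is deterministic and lies in $\{0,\ldots,n+1\}$. So if $F_t(x)$ ever reaches $M$, it does so at one of at most $n+2$ deterministic times. These are the first times, from the step at which $x$ becomes loose, that each number of firm items occurs.

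At each such time, $F_t(x)$ is a sum of independent indicators with mean at most $n+1$. By (2) and a union bound, some $M=n+O(\sqrt{n\log n})$ makes the probability that $F_t(x)$ ever reaches $M$ at most $1/(n+1)$. This event is independent of $U_x$. Hence, for loose $x$,
$$
\Pr[x\in R_t]\ge\hat p_t(x)\,\frac n{n+1}=p_t(x).
$$
The probability $\Pr[x\in R_t]$ is determined by the schedule seen so far. Outputting each stored item with probability $p_t(x)/\Pr[x\in R_t]$ gives (1). ∎
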